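# Passive-Aggressive List Cascades for Bandit Multiclass Classification with Small or No Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiclass classification with bandit feedback, the learner is told only whether its prediction was right. Arora and Manwani (2020) gave a mistake bound for this setting that is quadratic in the norm of the competing linear classifier. For $K$ classes, dimension $d$ and inverse margin $B$, the best known bounds that are logarithmic in $B$ have order $K^2d\ln B$, up to a factor $\ln K$.

We propose a passive-aggressive algorithm that learns lists of candidate labels of many sizes at once. Its expected number of mistakes is at most $1+\varepsilon$ times the competitor's number of margin errors, plus
$$O_\varepsilon\big(K^2d\ln K+Kd^2\ln^2K\,\ln B\big).$$
For integer features with $\ell$ bits, no margin is needed and $\ell$ replaces $\ln B$. Lower bounds show that, for small margins and for integer features, the algorithm is optimal up to powers of $\ln K$. In particular, with integer features, $K\le d\ell$ and $d\ge4\lceil\log_2K\rceil$, bandit feedback costs only a factor $O(\ln^2K)$ over full information. The results concern mistakes only: the algorithm does not run in polynomial time.

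## 1. Introduction

A system that recommends one item out of $K$ learns whether the user accepted it. After a rejection, it does not learn which item the user wanted. This is classification with *bandit feedback* (Kakade et al., 2008).

Formally, at trial $t$ an adversary chooses $(x^t,y^t)\in\mathbb R^d\times[K]$, where $K\ge2$. The choice may depend on earlier trials. The learner sees $x^t$, draws a prediction $\tilde y^t$, and observes whether $\tilde y^t=y^t$. Let $M_T$ be its number of mistakes in $T$ trials.

The learner is compared with a matrix $U$ with rows $u_1,\dots,u_K$, fixed before the game. The margin of $U$ on an example is
$$\Delta_U(x,y)=u_y\cdot x-\max_{r\ne y}u_r\cdot x .$$
We use three cumulative losses:
$$L_T(U)=\#\{t:\Delta_U(x^t,y^t)<1\},\qquad L^0_T(U)=\#\{t:\Delta_U(x^t,y^t)\le0\},$$
$$H_T(U)=\sum_{t=1}^T[1-\Delta_U(x^t,y^t)]_+^2 .$$
When $\|x^t\|\le R$ for all $t$, we write $B\ge2$ for an upper bound on $R\|U\|_F$.

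Arora and Manwani (2020, Theorem 3) bound the expected mistakes of their algorithm EPABF by an expression of the form $\big(R\|U\|_F+c\,\tilde L_T(U)^{1/2}\big)^2$, with $c\ge1$. Here
$$\tilde L_T(U)=\sum_{t=1}^T\sum_{r=1}^K\mathbb E\,[1-a_tu_{\tilde y^t}\cdot x^t+u_r\cdot x^t]_+^2,$$
and $a_t$ is the importance-weighted indicator of a correct prediction. This bound is quadratic in $B$. It also grows linearly in $T$ on separable data. Indeed, $a_tu_{\tilde y^t}\cdot x^t$ has conditional mean $u_{y^t}\cdot x^t$, so the term $r=y^t$ is at least $1$ by Jensen's inequality.

Stronger guarantees come from voting over a finite set of linear classifiers. These methods pay about $K$ mistakes for each bit in the description of $U$, and so about $K^2d\ln B$ in total. We show that most of those bits can be learned much more cheaply. A long list containing the true label has a far shorter description than $U$, and once it is learned, it reduces the cost of learning a shorter list.

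The contributions are as follows.

1. We construct small families of list predictors for linear classifiers. The part of their description that depends on the size of the domain is inversely proportional to the list length (Theorem 1).
2. We give a bandit algorithm that learns all list lengths together and tolerates errors of the competitor (Theorem 2).
3. We derive mistake bounds whose additive term is independent of $T$. The product $K^2d\ln B$ becomes the sum $K^2d+Kd^2\ln B$, up to powers of $\ln K$ (Theorem 3 and Corollary 4).
4. We prove lower bounds that match up to powers of $\ln K$ (Theorem 5).

## 2. Related Work

### Learning Under Full Information

The multiclass Perceptron (Crammer and Singer, 2003) and the passive-aggressive algorithms of Crammer et al. (2006) make $O(B^2)$ mistakes on separable data. Halving over a net of weight matrices makes $O(Kd\ln B)$. Moran et al. (2023) study online learners that output lists. Our updates are multiplicative, as in Littlestone and Warmuth (1994).

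The closest geometric antecedent of Theorem 1 is the container lemma of Braverman et al. (2021). It approximates each halfspace from one side, using a short code relative to a shared sample. We use that idea with one sample serving all $K$ classes. Our proof also borrows three tools:

- maximum-volume bases, also called barycentric spanners (Awerbuch and Kleinberg, 2008);
- a leave-one-out sampling argument (Gärtner and Welzl, 2001);
- a minimax step, as in Moran and Yehudayoff (2016).

### Learning Under Bandit Feedback

Banditron (Kakade et al., 2008), SOBA (Beygelzimer et al., 2017) and Gaptron (van der Hoeven, 2020) are efficient, but their bounds grow at least as fast as $\sqrt T$. Beygelzimer et al. (2019) give efficient algorithms with finite mistake bounds on separable data. Their bound is $O(KB^2)$ under one-versus-rest separability, and superpolynomial for the margin used here. Like them, we explore only when the current predictor is undecided.

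Without a limit on computation, the halving approach of Kakade et al. (2008) gives $O(K^2d\ln B)$ mistakes on separable data. Daniely and Halbertal (2013) prove the upper bound $O(KB^2\ln K)$ and, for large $B$, the lower bound $\Omega(K^2d)$. Filmus et al. (2024) show that randomized learners lose only a factor $O(K)$ over full information, which gives $O(KB^2)$. They also prove the bound $O(K\log_Kn)$ for $n\ge K$ experts, one of which is perfect. Applied to a net, this gives $O(K^2d\ln B/\ln K)$. That is the best earlier bound we know for large $B$.

Exploring within successively shorter lists appears in the ListCascade algorithm of Hanneke et al. (2026), for PAC learning from independent realizable examples. There the lists are learned in epochs. Here they are learned simultaneously, on adversarial sequences with errors.

## 3. Passive-Aggressive Updates over List Predictors

A *rule of size $b$* is a map $f$ that sends each input to a nonempty set of at most $b$ labels. A rule of size $1$ is a classifier. For a distribution $w$ over rules of size $b$, the *vote* for label $a$ at $x$ is
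$$w(a\mid x)=\Pr_{f\sim w}[a\in f(x)].$$
The votes at $x$ sum to at most $b$.

The PA-I update of Crammer et al. (2006) minimizes the distance from the current predictor plus $C$ times the current loss. We use relative entropy as the distance, following Kivinen and Warmuth (1997). If the rules in a set $F$ are known to be wrong, then *penalizing $F$* means replacing $w$ by
$$w'=\arg\min_v\ \big\{\mathrm{KL}(v\|w)+C\,v(F)\big\}.$$
The exact solution has density
$$\frac{dw'}{dw}(f)=\frac{e^{-C\,\mathbb I[f\in F]}}{1-(1-e^{-C})w(F)},$$
because with this choice the objective equals $\mathrm{KL}(v\|w')$ plus a constant. Hence, for every $\pi$ with $\mathrm{KL}(\pi\|w)<\infty$,
$$\mathrm{KL}(\pi\|w')-\mathrm{KL}(\pi\|w)=C\,\pi(F)+\ln\big(1-(1-e^{-C})w(F)\big).\tag{1}$$

## 4. Proposed Approach: The Passive-Aggressive List Cascade (PALC)

### 4.1. PALC Updates

Let $J=\lceil\log_2K\rceil$ and $0<\eta\le1/8$. For each *level* $j=0,\dots,J-1$, the algorithm keeps a distribution $w_j$ over rules of size $2^j$. Level $0$ is used to predict, and the higher levels guide exploration. Penalties use $C=\eta$ at level $0$ and $C=1$ at the other levels.

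For $0\le j<J$, define
$$k_{j+1}=\min\Big\{K,\Big\lfloor\frac{2^{j+1}}{\eta}\Big\rfloor\Big\},\qquad 
\rho_j=\frac1{2J}+\frac{J+1}{2J(J-j)(J-j+1)},\qquad 
q_j=\frac{\eta^2\rho_j}{k_{j+1}}.$$
The numbers $\rho_j$ sum to $1$, and $k_J=K$.

**Algorithm 1 (PALC).** Start from the priors of Section 4.3. At each trial, receive $x^t$ and proceed as follows.

1. *Confident trial.* If some label $\hat y$ has $w_0(\hat y\mid x^t)\ge1-\eta$, predict it. If it is wrong, then with probability $q_0$ penalize, at level $0$, the rules that output $\hat y$ at $x^t$.
2. *Uncertain trial.* Otherwise, for $1\le j<J$ let $S_j$ consist of the $k_j$ labels with the largest votes under $w_j$. Let $S_J=[K]$. For each label $a$, put $j(a)=\min\{j\ge0:a\in S_{j+1}\}$.
   - With probability $1-\eta^2$, draw the prediction from $w_0(\cdot\mid x^t)$ and make no update.
   - With probability $\eta^2$, draw $j\sim\rho$ and predict a uniform label $a\in S_{j+1}$. If $a$ is correct and $j(a)=j$, penalize, at level $j$, the rules that omit $a$ at $x^t$.

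### 4.2. Determining the Candidate Lists

The next theorem supplies the rules for each level.

**Theorem 1 (Short Descriptions of Lists).** *Let $X\subset\mathbb R^d$ have $N$ points, let $A\ge2$, and let $b\in[K]$. There is a family $\mathcal F(X,A,b)$ of rules of size $b$ on $X$ such that*
$$\ln|\mathcal F(X,A,b)|\le\frac{8Kd}{b}\ln(KN)+Kd\ln\big(21Kd^2\ln(2A+1)\big)\tag{2}$$
*and the following holds. For every $U$ with $|u_r\cdot x|\le A$ for all $r$ and all $x\in X$, there is a distribution $\pi$ on the family with*
$$\pi(y\mid x)\ge3/4\qquad\text{whenever }x\in X\text{ and }\Delta_U(x,y)\ge1 .$$
*For $b=1$, this holds with $1$ in place of $3/4$.*

The proof is in Appendix A. A rule stores $O(Kd/b)$ reference points, each with a real number that records the top score there. These are shared by all classes. Each class stores only $d$ pointers to reference points, together with rough values of its own shortfall from the top score. As a result, only the first term of (2) depends on $N$, and that term is divided by $b$.

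### 4.3. Choice of Priors

The prior $w_j^1$ is a mixture with the following components.

- **Nets.** For each $i\ge1$, fix a $2^{-i-2}$-net $X_i$ of the unit sphere with at most $(1+2^{i+3})^d$ points. Give weight $1/(3i(i+1))$ to the uniform distribution on $\mathcal F(X_i,2^{i+1},2^j)$. These rules are evaluated at the net point nearest to $x/\|x\|$, or at a fixed net point if $x=0$.
- **Grids.** For each $\ell\ge1$, let $X'_\ell=\{-2^\ell,\dots,2^\ell\}^d$ and $A_\ell=d2^\ell(Kd2^\ell)^{Kd}$. Give weight $1/(3\ell(\ell+1))$ to the uniform distribution on $\mathcal F(X'_\ell,A_\ell,2^j)$. Inputs outside the grid are treated as $0$.
- **Gaussian.** Give weight $1/3$ to the classifier $x\mapsto\arg\max_rv_r\cdot x$, where the matrix $V$ has independent standard normal entries.

All ties are broken in a fixed order. Formally, the distributions live on the disjoint union of these finite families and $\mathbb R^{K\times d}$. The algorithm needs to know only $K$, $d$ and $\eta$.

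## 5. Mistake Bound Analysis

We first bound the mistakes in terms of the description lengths at the different levels. Say that distributions $\pi_0,\dots,\pi_{J-1}$ *fit* a set $\mathcal G$ of labeled examples if, for every $(x,y)\in\mathcal G$,
$$\pi_0(y\mid x)\ge1-\eta^2\qquad\text{and}\qquad\pi_j(y\mid x)\ge3/4\quad(j\ge1).$$

**Theorem 2 (Mistake Bound of a Cascade).** *Suppose that $\pi_0,\dots,\pi_{J-1}$ fit $\mathcal G$, and that $\mathrm{KL}(\pi_j\|w_j^1)\le\alpha+\beta2^{-j}$ for all $j$, where $\alpha,\beta\ge0$. Then*
$$\mathbb EM_T\le(1+4\eta)\,\mathbb E\,\#\{t:(x^t,y^t)\notin\mathcal G\}+\eta^{-4}\big(128K\alpha+8J^2\beta\big).$$

The proof is in Appendix B. The coefficient of $\beta$ is only of order $\ln^2K$, and by (2) the size of the domain enters only through $\beta$. This leads to the main result.

**Theorem 3 (Mistake Bound of PALC).** *Let $0<\varepsilon\le1/2$ and run PALC with $\eta=\varepsilon/4$. Put $C_\varepsilon=c\,\varepsilon^{-4}\ln(1/\varepsilon)$, where $c$ is a sufficiently large absolute constant. The following hold for every $T$ and every $U$.*

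*(a) If $\|x^t\|\le R$ for all $t$ and $B\ge\max\{2,R\|U\|_F\}$, then*
$$\mathbb EM_T\le(1+\varepsilon)\,\mathbb EL_T(U)+C_\varepsilon\big(K^2d\ln K+Kd^2\ln^2K\,\ln B\big).$$

*(b) If $x^t\in\{-2^\ell,\dots,2^\ell\}^d$ for all $t$, where $\ell\ge1$ is an integer, then*
$$\mathbb EM_T\le(1+\varepsilon)\,\mathbb EL^0_T(U)+C_\varepsilon\big(K^2d\ln K+Kd^2\ell\ln^2K\big).$$

*(c) Under the assumptions of (a), also*
$$\mathbb EM_T\le(1+\varepsilon)\,\mathbb EL_T(U)+C_\varepsilon K^2d\ln\Big(1+\frac{B^2\ln K}{Kd}\Big).$$

The proof is in Appendix C. Parts (a) and (b) are the new rates. Part (c) uses the Gaussian argument of Langford and Shawe-Taylor (2002). It shows that the same algorithm also attains the known rates $O(KB^2\ln K)$ and $O(K^2d\ln B)$.

We can now give a squared hinge loss bound, the type of statement considered by Arora and Manwani. Let $\Gamma(B)$ be the smaller of the two expressions that multiply $C_\varepsilon$ in (a) and (c).

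**Corollary 4 (Squared Hinge Loss).** *Under the assumptions of Theorem 3(a),*
$$\mathbb EM_T\le\frac{1+\varepsilon}{(1-\varepsilon)^2}\,\mathbb EH_T(U)+C_\varepsilon\,\Gamma(B/\varepsilon).$$

*Proof.* A trial counted by $L_T(U/\varepsilon)$ has $\Delta_U(x^t,y^t)<\varepsilon$, so it contributes at least $(1-\varepsilon)^2$ to $H_T(U)$. Apply Theorem 3 to $U/\varepsilon$. ∎

The loss $H_T(U)$ vanishes when $U$ separates the data with margin $1$. Its coefficient can be brought arbitrarily close to $1$, and the dependence on the norm of $U$ is logarithmic.

## 6. Lower Bounds and Comparisons

**Theorem 5 (Lower Bounds).** *Each statement below holds for every randomized learner, on some finite sequence fixed in advance.*

*(a) Let $d\ge5$, $B\ge(Kd)^6$ and $m=\min\{K,d\}$. With bandit feedback, the expected number of mistakes is*
$$\Omega\Big(K^2d+\frac{Kdm}{\ln m}\ln B\Big)$$
*on a sequence in the unit ball that has $L_T(U)=0$ for some $U$ with $\|U\|_F\le B$.*

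*(b) Let $d\ge4\lceil\log_2K\rceil$ and $\ell\ge1$. Consider sequences in $\{0,\dots,2^\ell-1\}^d$ that have $L_T^0(U)=0$ for some $U$. With full information, the expected number of mistakes is $\Omega(Kd^2\ell)$. With bandit feedback, it is $\Omega(K^2d/\ln K+Kd^2\ell)$.*

The proof is in Appendix D. The $K^2d$ term is due to Daniely and Halbertal (2013). The full-information bound combines copies of the classical lower bound for halfspaces (Maass and Turán, 1994). The new construction is the one for the $\ln B$ term in (a).

**Comparison with other bandit algorithms.** The table lists bounds for separable data in the ranges covered by Theorem 5. The earlier bounds come from applying the experts bound of Filmus et al. (2024) to a net of matrices, or to all linear classifiers on the grid.

| Setting | Best earlier bound | PALC | Lower bound |
|---|---|---|---|
| Unit ball, $d\le K$ | $K^2d\ln B/\ln K$ | $K^2d\ln K+Kd^2\ln^2K\ln B$ | $K^2d+Kd^2\ln B/\ln d$ |
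| $\ell$-bit features | $K^2d^2\ell/\ln K$ | $K^2d\ln K+Kd^2\ell\ln^2K$ | $K^2d/\ln K+Kd^2\ell$ |
| Boolean features, $K=d$ | $d^4/\ln d$ | $d^3\ln^2d$ | $d^3$ |

In the unit ball, the coefficient of $\ln B$ improves by a factor of order $K/(d\ln^3K)$. Parts (a) and (c) of Theorem 3 together are within $O(\ln^3K)$ of optimal throughout the range of Theorem 5(a). This gain concerns small margins: for $B=(Kd)^{O(1)}$, the earlier upper bound is already $K^2d$ up to logarithms. For integer features the gain is polynomial even when $\ell=1$.

**Comparison with full information.** In the range of Theorem 5(b), PALC is within $O(\ln^2K)$ of the best bandit learner. If also $K\le d\ell$, it is within $O(\ln^2K)$ of the best learner that sees every label. By contrast, for large margins in high dimension, bandit feedback costs a factor $\Omega(K)$ (Daniely and Halbertal, 2013).

## 7. Conclusion

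Learning lists of all sizes together separates the cost of searching among $K$ labels from the cost of locating the class boundaries precisely. This determines the optimal mistake bound up to powers of $\ln K$, both for small margins and for integer features without a margin. The upper bounds tolerate errors of the competitor at a factor $1+\varepsilon$.

Unlike EPABF, PALC is not computationally efficient. If $B$ or $\ell$ is known, one finite family per level suffices for Theorem 3(a) or (b), but these families are exponentially large. We have not determined the exact powers of $\ln K$ or the best dependence on $\varepsilon$.

## Supplementary Material

### A. Proof of Theorem 1

We use the standard fact that $p$ affine functions on $\mathbb R^n$ have at most $(2p+1)^n$ sign vectors in $\{-,0,+\}^p$. For $p\le N\binom K2$, this is at most $(NK^2)^n$.

For $b=1$, take all classifiers $x\mapsto\arg\max_rv_r\cdot x$ on $X$. Each is determined by the signs of the $N\binom K2$ linear functions $(v_r-v_{r'})\cdot x$ of $V\in\mathbb R^{Kd}$. So there are at most $(NK^2)^{Kd}$ of them, which satisfies (2). Let $\pi$ be the point mass at the classifier of $U$.

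From now on let $b\ge2$, $n=\lfloor4Kd/b\rfloor$ and $\kappa=1+1/(3d)$.

**The family.** A *description* consists of:

- points $z_1,\dots,z_n\in X$ and real numbers $\theta_1,\dots,\theta_n$;
- for each class $r$, a set $I_r\subseteq[n]$ such that $(z_i)_{i\in I_r}$ is linearly independent;
- for each $r$ and $i\in I_r$, an integer power $\hat\sigma_{ri}$ of $\kappa$ lying in $[1,2A+1]$.

If $x=\sum_{i\in I_r}\lambda_iz_i$, define the optimistic score
$$\phi_r(x)=\sum_{i\in I_r}\ \max_{\hat\sigma_{ri}\le s\le\kappa\hat\sigma_{ri}}\lambda_i(\theta_i-s).$$
If $x$ is outside the span of these points, put $\phi_r(x)=+\infty$. The rule of the description outputs the $b$ labels with the largest $\phi_r(x)$, breaking ties by index. The family consists of all rules obtained in this way.

**Its size.** There are $N^n$ choices of points. Since $\ln\kappa\ge1/(4d)$, each $\hat\sigma_{ri}$ has at most $5d\ln(2A+1)$ possible values. Each class selects at most $d$ pairs consisting of an index and a value. It therefore has at most
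$$\big(1+5nd\ln(2A+1)\big)^d\le\big(21Kd^2\ln(2A+1)\big)^d$$
choices.

Once these choices are fixed, each $\phi_r(x)$ is either $+\infty$ or an affine function of $\theta\in\mathbb R^n$. The rule is determined by the signs of the differences between finite scores. Varying $\theta$ thus gives at most $(NK^2)^n$ rules. Multiplying these counts proves (2).

**A good rule for each distribution.** Fix $U$. Let $X_U$ be the set of $x\in X$ for which some label, denoted $h(x)$, has margin at least $1$. We may assume that $X_U$ is nonempty. For $x\in X_U$, put
$$\theta(x)=u_{h(x)}\cdot x+1,\qquad\sigma_r(x)=\theta(x)-u_r\cdot x .$$
Then $1\le\sigma_r(x)\le2A+1$, and $\sigma_r(x)\ge2$ for $r\ne h(x)$.

For nonempty $Z\subseteq X_U$, let $D_r(Z)\subseteq Z$ be the basis of $\operatorname{span}Z$ that maximizes the volume spanned by the rescaled vectors $z/\sigma_r(z)$. Break ties by a fixed order on the subsets of $X$. This definition gives
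$$D_r(Z)\subseteq Z'\subseteq Z\quad\Longrightarrow\quad D_r(Z')=D_r(Z).\tag{3}$$

Let $\mu$ be any distribution on $X_U$. Draw $z_1,\dots,z_n,x$ independently from $\mu$, and put $Z=\{z_1,\dots,z_n\}$. Build a description from $z_1,\dots,z_n$ alone. Set $\theta_i=\theta(z_i)$, let $I_r$ index $D_r(Z)$, and choose $\hat\sigma_{ri}$ with
$$\hat\sigma_{ri}\le\sigma_r(z_i)<\kappa\hat\sigma_{ri}.$$
Since $u_r\cdot z_i=\theta_i-\sigma_r(z_i)$, we have
$$\phi_r(x)\ge u_r\cdot x\qquad\text{for every }r.\tag{4}$$

Call class $r$ *unstable* if $D_r(Z\cup\{x\})\ne D_r(Z)$. By (3), deleting one of the $n+1$ draws changes the basis only if that draw is the sole occurrence of a basis element. At most $d$ draws have this property. By exchangeability, $r$ is unstable with probability at most $d/(n+1)$.

Suppose that $r\ne h(x)$ is stable. Then $x=\sum_{i\in I_r}\lambda_iz_i$ for some coefficients $\lambda_i$. Replacing $z_i$ by $x$ in the basis multiplies the rescaled volume by $|\lambda_i|\sigma_r(z_i)/\sigma_r(x)$. Maximality gives $|\lambda_i|\sigma_r(z_i)\le\sigma_r(x)$. Hence
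$$\phi_r(x)\le u_r\cdot x+(\kappa-1)\sum_{i\in I_r}|\lambda_i|\hat\sigma_{ri}
\le u_r\cdot x+\tfrac13\sigma_r(x)
=\theta(x)-\tfrac23\sigma_r(x)\le\theta(x)-\tfrac43 .$$
By (4), $\phi_{h(x)}(x)\ge\theta(x)-1$. So every stable incorrect class is ranked strictly below $h(x)$.

The rule can therefore omit $h(x)$ only if at least $b$ classes are unstable. By Markov's inequality, this has probability at most $Kd/(b(n+1))<1/4$. Averaging over $z_1,\dots,z_n$ gives one rule $f$ in the family with $\Pr_{x\sim\mu}[h(x)\in f(x)]\ge3/4$.

**One distribution for all points.** The family and $X_U$ are finite, and $\mu$ was arbitrary. The minimax theorem gives a distribution $\pi$ on the family with $\pi(h(x)\mid x)\ge3/4$ for every $x\in X_U$. ∎

### B. Proof of Theorem 2

Condition on the earlier trials and on $(x^t,y^t)$. Let $p_t$ be the conditional probability of a mistake, and let $\xi_t=\mathbb I[(x^t,y^t)\notin\mathcal G]$.

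A confident trial with $\hat y=y^t$ causes no mistake and no update. To every other trial we assign a level $j_t$ and a set $F_t$ of rules.

- In a confident trial with $\hat y\ne y^t$, let $j_t=0$ and let $F_t$ be the rules that output $\hat y$.
- In an uncertain trial, let $j_t=j(y^t)$ and let $F_t$ be the rules that omit $y^t$.

These are determined before the learner's coins for trial $t$ are drawn. In both cases every rule in $F_t$ omits $y^t$. With probability exactly $q_{j_t}$ the algorithm penalizes $F_t$ at level $j_t$, and otherwise it makes no update.

Write $j=j_t$ and $v=w_j(F_t)$. Let $\delta_t$ be the change in $\mathrm{KL}(\pi_j\|w_j)$ that this penalty would cause.

**Level $0$.** In a confident trial, $v\ge1-\eta$ and $p_t=1$. In an uncertain trial, $v>\eta$ and $p_t\le v+\eta^2\le(1+\eta)v$. In both cases,
$$v\ge\eta\qquad\text{and}\qquad v\ge(1-\eta)p_t.$$
Also $\pi_0(F_t)\le\xi_t+\eta^2\le\xi_t+\eta v$. Using (1) and $1-e^{-\eta}\ge\eta(1-\eta/2)$, we get
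$$\delta_t\le\eta\Big(\xi_t-\big(1-\tfrac32\eta\big)v\Big)\le\frac{\eta}{1+4\eta}\big((1+4\eta)\xi_t-p_t\big).$$
The last step uses $(1-\frac32\eta)(1-\eta)\ge1-\frac52\eta\ge1/(1+4\eta)$, which holds for $\eta\le1/8$.

**Level $j\ge1$.** Here $y^t\notin S_j$, so $k_j=\lfloor2^j/\eta\rfloor$. The vote for $y^t$ is at most $2^j/(k_j+1)<\eta$, and hence $v>1-\eta$. By (1),
$$\delta_t\le\pi_j(F_t)-1+\ln\big(1+(e-1)\eta\big)\le\pi_j(F_t)-1+2\eta .$$
This is at most $-1/2$ when $\xi_t=0$, and at most $2\eta$ when $\xi_t=1$. Since $p_t\le1$,
$$\delta_t\le\tfrac12\big((1+4\eta)\xi_t-p_t\big).$$

**Summing.** Let $m_j=\mathrm{KL}(\pi_j\|w_j^1)$. Relative entropy is nonnegative, so
$$m_j+q_j\,\mathbb E\sum_{t:j_t=j}\delta_t\ge0.$$
Both prefactors $\eta/(1+4\eta)$ and $1/2$ are at least $\eta/2$. Therefore
$$\mathbb E\sum_{t:j_t=j}\big(p_t-(1+4\eta)\xi_t\big)\le\frac{2m_j}{\eta q_j}\le\frac4{\eta^4}\cdot\frac{2^j\alpha+\beta}{\rho_j}.$$
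The two terms in the definition of $\rho_j$ give
$$\sum_j\frac1{\rho_j}\le2J^2,\qquad\sum_j\frac{2^j}{\rho_j}\le2^{J+1}\sum_{i\ge1}\frac{i(i+1)}{2^i}=16\cdot2^J\le32K .$$
Each trial has at most one level, and trials without a level have $p_t=0$. Summing over $j$ proves the theorem. ∎

### C. Proof of Theorem 3

**(a)** Let $\mathcal G=\{(x,y):\|x\|\le R,\ \Delta_U(x,y)\ge1\}$ and $i=\lceil\log_2B\rceil$. For $(x,y)\in\mathcal G$, we have $x\ne0$ and $\Delta_{RU}(x/\|x\|,y)\ge1$. Rounding $x/\|x\|$ to $X_i$ changes each score difference of $RU$ by at most $2B\cdot2^{-i-2}\le1/2$. So $2RU$ has margin at least $1$ at the rounded point. Its scores on $X_i$ are at most $2^{i+1}$ in absolute value.

Theorem 1, applied to $2RU$ with $b=2^j$, gives distributions $\pi_j$ that fit $\mathcal G$. They satisfy
$$\mathrm{KL}(\pi_j\|w_j^1)\le\ln|\mathcal F(X_i,2^{i+1},2^j)|+\ln\big(3i(i+1)\big).$$
By (2), Theorem 2 applies with
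$$\alpha=O\big(Kd\ln(Kdi)\big),\qquad\beta=O\big(Kd(\ln K+di)\big).\tag{5}$$
Now $\ln(di)\le\ln K+di/K$ and $\ln^3K=O(K)$. Hence
$$K\alpha+J^2\beta=O\big(K^2d\ln K+Kd^2i\ln^2K\big).$$
Since $i=O(\ln B)$, this proves (a).

**(b)** Let $\mathcal G=\{(x,y):x\in X'_\ell,\ \Delta_U(x,y)>0\}$. Consider the finite system
$$(v_y-v_r)\cdot x\ge1\qquad\text{for all }(x,y)\in\mathcal G\text{ and }r\ne y .$$
A large multiple of $U$ satisfies it. The system has $Kd$ variables and integer coefficients of absolute value at most $2^\ell$.

A minimal face of its solution set is an affine space defined by linearly independent tight constraints. Choose a nonsingular square submatrix of full rank in these constraints and set the other variables to zero. Cramer's rule then gives a solution $V$ whose entries are at most $(Kd)!\,2^{\ell Kd}\le(Kd2^\ell)^{Kd}$ in absolute value. The scores of $V$ on the grid are thus bounded by $A_\ell$.

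Apply Theorem 1 to $V$. We have $\ln|X'_\ell|=O(d\ell)$ and $\ln\ln(2A_\ell+1)=O(\ln(Kd\ell))$. So (5) holds with $\ell$ in place of $i$, and the proof ends as in (a).

**(c)** Take $\mathcal G$ as in (a), and put
$$\lambda=2R\sqrt{\ln(K/\eta^2)},\qquad\sigma^{-2}=1+\frac{\lambda^2\|U\|_F^2}{Kd}.$$
At every level, let $\pi_j$ be the law of $V=\sigma(\lambda U+G)$, where $G$ is a standard Gaussian matrix with rows $G_r$.

Let $(x,y)\in\mathcal G$. A class $r\ne y$ can tie or beat $y$ only if $(G_r-G_y)\cdot x\ge\lambda$. This has probability at most $e^{-\lambda^2/(4R^2)}=\eta^2/K$. By a union bound, the distributions $\pi_j$ fit $\mathcal G$.

The formula for the relative entropy between Gaussians gives
$$\mathrm{KL}(\pi_j\|w_j^1)\le\ln3+\frac{Kd}2\ln\Big(1+\frac{4B^2\ln(K/\eta^2)}{Kd}\Big).$$
We have $\ln(1+az)\le a\ln(1+z)$ for $a\ge1$, and $Kd\ln(1+B^2\ln K/(Kd))\ge\ln2$. So the right side is
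$$O\Big(\ln(1/\varepsilon)\,Kd\ln\Big(1+\frac{B^2\ln K}{Kd}\Big)\Big).$$
Apply Theorem 2 with $\beta=0$. ∎

### D. Proof of Theorem 5

We construct random sequences that do not depend on the learner. Averaging then gives a fixed sequence. To obtain a sum of two lower bounds, we use whichever of the two constructions gives the larger bound.

A *block of size $s$* consists of $s$ inputs, each repeated $s$ times. Their labels are a fresh uniformly random ordering of $s$ given classes, and each input is determined by the earlier labels.

Suppose that $k$ labels of a block remain unused. The next label is uniform among them, even for a learner that is told all earlier labels. For $i<k$, its first $i$ guesses all miss with probability at least $1-i/k$. It therefore makes at least $(k-1)/2$ expected mistakes on that input. Summing over $k$, a block costs at least $s(s-1)/4$ expected mistakes. This is the counting argument of Daniely and Halbertal (2013).

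**(a), first term.** Let $g_1,\dots,g_K$ be equally spaced unit vectors in the plane. For $a\ne a'$,
$$g_a\cdot g_{a'}\le\cos(2\pi/K)\le1-8/K^2.$$
In each of $\lfloor d/2\rfloor$ disjoint coordinate planes, present $g_1,\dots,g_K$ as a block. In that plane, give the class that labels $g_a$ the weight $K^2g_a$. All margins are at least $1$, and $\|U\|_F\le K^{5/2}\sqrt d\le B$. The cost is $\Omega(K^2d)$.

**(a), second term.** Put
$$s=\min\{K,\lceil(d-2)/2\rceil\},\qquad d'=d-2-s,\qquad Q=2s,\qquad P=\Big\lfloor\frac{\ln B}{2\ln Q}\Big\rfloor .$$
Then $s\ge2$, $s=\Theta(m)$ and $d'\ge d/5$. Since $Q\le Kd$ and $B\ge(Kd)^6$, we also have $P\ge\ln B/(4\ln Q)$.

Form $\lfloor K/s\rfloor$ groups of $s$ classes, and give any remaining classes weight zero. For each group $a$, coordinate $i\in[d']$ and digit position $h\in[P]$, draw an independent uniform bijection $\tau_{aih}:[s]\to\{0,\dots,s-1\}$. Class $r$ of group $a$ has the weight vector
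$$(K^2g_a,\ e_r,\ v_{ar})\in\mathbb R^2\times\mathbb R^s\times\mathbb R^{d'},\qquad 
(v_{ar})_i=\sum_{h=1}^P\tau_{aih}(r)Q^{-h}\in[0,\tfrac12),$$
where $e_r$ denotes a standard basis vector.

For each $a$ and $i$, and for $h=1,\dots,P$ in turn, present one block. Its inputs, for $k=s-1,\dots,0$, are $(g_a,o,e_i)$, where
$$o_r=-\sum_{h'<h}\tau_{aih'}(r)Q^{-h'}-\mathbb I[\tau_{aih}(r)>k].$$
The label is the class $r$ of group $a$ with $\tau_{aih}(r)=k$. Each input is determined by the earlier labels, as required.

On this input, class $r$ of group $a$ has score
$$K^2+\sum_{h'\ge h}\tau_{aih'}(r)Q^{-h'}-\mathbb I[\tau_{aih}(r)>k].$$
The digits after position $h$ contribute less than $Q^{-h}/2$. So the label beats the classes with a smaller digit by at least $Q^{-h}/2$, and those with a larger digit by at least $1/2$. Its own score is at least $K^2$. Classes in other groups score at most $K^2-8+\frac12$, and the remaining classes score $0$. Every margin is therefore at least $Q^{-P}/2$.

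The inputs have norm at most $\sqrt{3d}$, and the weight matrix has Frobenius norm at most $K^{5/2}\sqrt d$. Divide the inputs by $\sqrt{3d}$ and multiply the weights by $2Q^P\sqrt{3d}$. The inputs now lie in the unit ball, the margins are at least $1$, and
$$\|U\|_F\le2\sqrt3\,K^{5/2}d\,Q^P\le(Kd)^3\sqrt B\le B .$$
The expected number of mistakes is at least
$$\Big\lfloor\frac Ks\Big\rfloor d'P\,\frac{s(s-1)}4=\Omega\Big(\frac{Kdm}{\ln m}\ln B\Big).$$

**(b)** With $J=\lceil\log_2K\rceil$, choose distinct vectors $c_1,\dots,c_K\in\{0,1\}^{2J}$, each with $J$ ones. Then $c_a\cdot c_{a'}\le c_a\cdot c_a-1$ for $a\ne a'$. Use these in place of the vectors $g_a$ in the first construction, on $\lfloor d/(2J)\rfloor$ disjoint sets of coordinates. This gives the bandit bound $\Omega(K^2d/\ln K)$.

For the full-information bound, put $n=d-2J\ge d/2\ge2$. We first build a binary problem with weights $\omega\in\mathbb R^n$. Set $\omega_1=1$, and suppose that $\omega_1,\dots,\omega_{i-1}$ have been chosen linearly independent over $\mathbb Q$. Then the $2^{\ell(i-1)}$ thresholds
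$$-\sum_{k<i}\omega_kz_k,\qquad z\in\{0,\dots,2^\ell-1\}^{i-1},$$
are distinct. The sign of $\omega\cdot(z,1,0,\dots,0)$ compares $\omega_i$ with the threshold of $z$.

Using these inputs, run $\ell(i-1)$ steps of binary search among the open intervals cut out by the thresholds, and answer each step by a fair coin. Then choose $\omega_i$ in a surviving interval, keeping linear independence over $\mathbb Q$. Doing this for $i=2,\dots,n$ gives $\ell\binom n2$ strictly separable examples. Each label is uniform given the past and the current input.

Split the classes into $\lfloor K/2\rfloor$ pairs, giving any leftover class weight zero. Run an independent copy of the binary problem for each pair $a$, with weights $\omega^a$, and prefix its inputs by $c_a$. For sufficiently large $\Lambda$, the weight vectors $(\Lambda c_a,\pm\omega^a)$ classify all examples with positive margin.

Every learner errs on each example with probability at least $1/2$. The expected number of mistakes is thus at least $\frac12\lfloor K/2\rfloor\,\ell\binom n2=\Omega(Kd^2\ell)$. This bound also applies with bandit feedback. ∎
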